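# COMPUTING A SMOOTH NULL SPACE BASIS FROM A BOUNDED NUMBER OF LINEARIZATIONS OF THE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced secant methods for problems with $m$ equality constraints in $\mathbb R^n$ require a basis of the null space of the Jacobian that is a smooth function of the point $x$. In general, such a basis cannot be computed from the Jacobian at $x$ alone. We ask at how many points the constraints have to be linearized.

For uniformly regular constraints with bounded derivatives on a bounded convex set, we give an explicit formula that uses $3n+2$ points, whatever the size of the set. Conversely, unless the Jacobian at $x$ suffices, a formula that chooses its points independently of the constraints and guarantees some Lipschitz constant needs $n+2$ points, once the set and the bounds on the constraints are large enough. When $n\ge 2m+2$ or $n-m\le2$, the number of points and the derivatives of the basis can be bounded simultaneously on the whole of $\mathbb R^n$. The same holds, uniformly in their size, on convex sets of bounded eccentricity containing a unit ball.

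**Key words.** Constrained Optimization, Evaluation Complexity, Lebesgue's Covering Theorem, Null Space Basis, Reduced Secant Method.

## 1. Introduction

Let $\omega$ be an open convex subset of $\mathbb R^n$ and let $c:\omega\to\mathbb R^m$, $m<n$, have a surjective Jacobian $A(x)$ everywhere. To solve

$$\min\{f(x): x\in\omega,\ c(x)=0\},\tag{1.1}$$

reduced secant methods use a matrix $Z(x)^-$ whose columns are a basis of $\operatorname{Ker}A(x)$, and the reduced gradient $g(x):=Z(x)^{-T}\nabla f(x)$. Gilbert (1987, 1991) keeps the reduced matrices positive definite by searching along an Euler polygon of the equation

$$\dot y=Z(y)^-v,\tag{1.2}$$

where $v$ is the reduced direction.

In his analysis, $Z^-$ has to be a *function of the point*. It defines (1.2), its continuity is used to prove that the search terminates, and the bound on its derivative makes $g$ Lipschitz continuous in the global convergence theorem. Gilbert assumes that such a function is given on $\omega$, and he observes that this may seem a strong assumption when $\omega$ is large. He also measures cost by counting linearizations of the constraints, a basis being taken as available wherever the constraints have been linearized. However, Byrd and Schnabel (1986) have shown that, in general, no continuous function of the matrix $A$ is a basis of its kernel. This suggests the question studied here:

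*How many linearizations of the constraints does one evaluation of a smooth basis $Z(x)^-$ cost?*

Three remedies to the obstruction of Byrd and Schnabel are classical. The first is local: one adapts the QR factorization, or projects a reference basis, near a given point (Coleman and Sorensen (1984), Gill et al. (1985), Rheinboldt (1988)). The second carries the basis from one iterate to the next, as Byrd and Schnabel do. The result then depends on the path followed and is not a function of the point. The third carries a basis from a fixed center of $\omega$ to $x$ along a segment, by projections or by a differential equation (see Kato (1966)). This gives a smooth function, but the number of linearizations grows in proportion to the diameter of $\omega$. We know of no earlier bound independent of the diameter, and of no lower bound other than that of Byrd and Schnabel.

One would expect that the whole segment has to be visited. We shall see that $3n+2$ points are enough and that, on large sets, $n+2$ are necessary. The construction combines transport by projections with the staggered grids that Kolmogorov (1957) used for his superposition theorem. The lower bound comes from Lebesgue's covering theorem.

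The Lipschitz constant of this first basis grows with the diameter of $\omega$, so we also ask whether cost and Lipschitz constant can be bounded together. The control of Lipschitz constants is the subject of quantitative topology (Chambers et al. (2018), Manin (2019)). We borrow from it the use of finite lists of local models. Its constructions are global, however, and do not limit the amount of data on which one value depends.

The plan is the following. *Section 2* defines the model of computation. *Section 3* gives the formula with $3n+2$ points and *Section 4* the lower bound. In *Section 5*, we use the fact that $A$ is a Jacobian to remove the dependence on the size of $\omega$, when $n\ge2m+2$ or $n-m\le2$ and $\omega$ is not too flat. We also show that a restriction on flatness is needed.

## 2. Hypotheses and notations

We write $q:=n-m$, with $1\le m<n$. Norms are Euclidean or subordinated to Euclidean norms, $B(x,r)$ is an open ball and $x_{(i)}$ is a component of $x$. The symbol $C_0$ stands for absolute constants.

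Let $K\ge1$ be given. We call $c:\omega\to\mathbb R^m$ *admissible* if it is of class $C^3$, if $A(x)$ is surjective, and if

$$\|c'(x)\|,\ \|c''(x)\|,\ \|c'''(x)\|,\ \|A(x)^+\|\ \le K\qquad\text{for all }x\in\omega,\tag{2.1}$$

where $A^+:=A^T(AA^T)^{-1}$. Suppose that $Z^-$ is an orthonormal basis of $\operatorname{Ker}A$, of class $C^2$ with bounded derivatives. Then $Z^-$ and $A^-:=A^+$ satisfy all that Gilbert (1987, Section 2) requires of the decomposition of $\mathbb R^n$.

**Definition 2.1.** A *formula of size* $N$ assigns to each $x\in\omega$ a set $S(x)\subset\omega$ of at most $N$ points, containing $x$. It also assigns to each admissible $c$ an orthonormal basis $Z_c(x)^-$ of $\operatorname{Ker}A(x)$, which depends on $c$ only through $c(y)$ and $A(y)$ for $y\in S(x)$. The formula is *$\Lambda$-regular* if $x\mapsto Z_c(x)^-$ is $\Lambda$-Lipschitz for every admissible $c$.

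A formula may depend on $\omega$ and $K$, but $S(x)$ does not depend on $c$. No continuity with respect to $c$ is required. Linear constraints show that it could not be, by the result of Byrd and Schnabel.

We shall use three elementary tools.

*Transport.* The distance between two $q$-planes is the norm of the difference of their orthogonal projectors $P$ and $\bar P$. When it is at most $1/2$, the matrix

$$T(P,\bar P):=P\bar P\,\big(I-(P-\bar P)^2\big)^{-1/2}\tag{2.2}$$

has norm one and maps the second plane isometrically onto the first (Kato (1966), Section I.4.6). It is a smooth function of $(P,\bar P)$, with an absolute Lipschitz constant. By continuity, it preserves orientations if the two oriented planes are joined by a path that stays within distance $1/2$ of one of them.

We orient $\operatorname{Ker}A(x)$ by the condition $\det(A(x)^T,Z(x)^-)>0$. Its projector $P(x)$ satisfies $P'=-A^+A'P-(A^+A'P)^T$. The two terms are opposite off-diagonal blocks, so $P$ is $K^2$-Lipschitz.

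*Return to $\omega$.* For each $\epsilon>0$, there is a smooth 1-Lipschitz map $p_\epsilon:\mathbb R^n\to\omega$, with bounded derivatives, such that $\|p_\epsilon(x)-x\|\le\epsilon$ on $\omega$. It is obtained by convolving the projection onto $\bar\omega$ with a narrow Gaussian.

*Staircases.* Let $w>0$ and let $D\subset w\mathbb Z$ be an arithmetic progression of step $\delta$. There is a smooth function $\varphi$ on $\mathbb R$, with bounded derivatives, that is locally constant at distance greater than $w/8$ from $D$ and satisfies

$$|\varphi(s)-s|\le\delta,\qquad|\varphi'(s)|\le C_0\,\delta/w.\tag{2.3}$$

The map $\mathbb R^n\to\mathbb R^n$ that applies $\varphi$ to each component is called the *staircase of* $D$.

## 3. The staggered transport

Suppose that a basis is carried to $x$ through a long chain of planes $\Pi_j(x)$. Choose a reference basis in each plane, by any rule. Each link of the chain is then described by a rotation in $SO(q)$, and the product of all these rotations seems to be needed.

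Now suppose that a link does not move when $x$ varies in some cell. Its rotation is then a constant, which can be deformed to the identity near the boundary of the cell. Inside the cell, the link contributes nothing and need not be computed. It remains to arrange that $x$ is close to the boundaries of only a few cells.

Let $D_1,D_2,\dots$ be pairwise disjoint subsets of $w\mathbb Z$, possibly empty. For $j\ge1$, set

$$d_j(x):=\min_i\operatorname{dist}(x_{(i)},D_j),\qquad U_j:=\{x: d_j(x)>w/4,\ d_{j+1}(x)>w/4\}.$$

The level $j$ is said to be *active* at $x$ if $d_j(x)<w/2$. A real number is at distance less than $w/2$ from at most one point of $w\mathbb Z$. Therefore, *at most $n$ levels are active at any point*. We denote by $\mathcal I(x)$ the set formed of $0$ and of the $j\ge1$ such that $j$ or $j+1$ is active at $x$. It has at most $2n+1$ elements.

**Lemma 3.1.** *For $j\ge0$ and $x$ in an open convex subset of $\mathbb R^n$, let $\Pi_j(x)$ be an oriented $q$-plane of some space $\mathbb R^d$. Let $T_j(x)$ be a matrix of norm one that maps $\Pi_{j+1}(x)$ isometrically onto $\Pi_j(x)$ and preserves orientation. Suppose that each $T_j$ is $\ell$-Lipschitz and that, for $j\ge1$, the triple $(\Pi_j,\Pi_{j+1},T_j)$ is locally constant on $U_j$.*

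*Then a fixed rule, applied to the values at $x$ of the triples with $j\in\mathcal I(x)$, gives an orthonormal basis $W(x)$ of $\Pi_0(x)$ whose Lipschitz constant is at most*

$$(2n+1)\,(\ell+C_0\sqrt n/w).$$

*If the $T_j$ are of class $C^2$ with uniformly bounded derivatives, so is $W$.*

**Proof.** Choose once and for all a positive orthonormal basis of each oriented $q$-plane. Choose also, for each element of $SO(q)$, a skew-symmetric logarithm of norm at most $\pi$. These choices need not be continuous. Let $Q_j(x)$ be the basis chosen for $\Pi_j(x)$, and let $L_j(x)$ be the logarithm chosen for $Q_j^TT_jQ_{j+1}$. Thus

$$T_jQ_{j+1}=Q_j\,e^{L_j}.$$

Set $\chi_0:=0$. For $j\ge1$, let $\chi_j$ be a smooth function with values in $[0,1]$, supported in $U_j$ and equal to $1$ where $\min(d_j,d_{j+1})\ge3w/8$. A product of $n$ functions of one variable does this, with $\|\nabla\chi_j\|\le C_0\sqrt n/w$ and with second derivatives bounded independently of $j$. We define

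$$W:=Q_0\;e^{(1-\chi_0)L_0}\;e^{(1-\chi_1)L_1}\;e^{(1-\chi_2)L_2}\cdots.\tag{3.1}$$

If $j\notin\mathcal I(x)$, then $\chi_j(x)=1$ and the $j$-th exponential is the identity. Hence $W(x)$ is an orthonormal basis of $\Pi_0(x)$, computed from the announced data.

The factors of (3.1) may be discontinuous, so we regroup them. Set

$$\tilde T_j:=T_j\exp\big(-\chi_j\,Q_{j+1}L_jQ_{j+1}^T\big).$$

The skew-symmetric matrix $Q_{j+1}L_jQ_{j+1}^T$ has norm at most $\pi$ and is locally constant on a neighborhood of the support of $\chi_j$. So $\tilde T_j$ has norm one, is as smooth as $T_j$, and has a Lipschitz constant at most $\ell+C_0\sqrt n/w$. Moreover,

$$\tilde T_jQ_{j+1}=T_jQ_{j+1}e^{-\chi_jL_j}=Q_j\,e^{(1-\chi_j)L_j}.\tag{3.2}$$

Fix a point $\bar x$ and an index $J>\max\mathcal I(\bar x)$, and consider the points with $\|x-\bar x\|<w/8$. For $j\notin\mathcal I(\bar x)$, we have $\chi_j=1$ there, and $\tilde T_j$ and $Q_j$ are constant there. By (3.2), on this neighborhood,

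$$W=\tilde T_0\tilde T_1\cdots\tilde T_{J-1}\,Q_J.$$

All the factors have norm one and at most $2n+1$ of them vary. This gives the regularity and the bounds near $\bar x$. By convexity, the local Lipschitz bound is a global one. □

We now build a chain to which the lemma applies. Suppose that $0\in\omega\subset B(0,R)$, and set

$$\epsilon:=\frac1{16K^2},\qquad\delta:=\frac{\epsilon}{\sqrt n},\qquad J:=\lceil4K^2R\rceil,\qquad w:=\frac\delta J.$$

For $1\le j\le J$, let $D_j:=jw+\delta\mathbb Z$ and let $\phi_j$ be its staircase. These sets are pairwise disjoint. Define

$$y_0(x):=x,\qquad y_j(x):=p_\epsilon\big((1-j/J)\,\phi_j(x)\big)\quad(1\le j\le J).\tag{3.3}$$

The point $y_J$ does not depend on $x$. For $j>J$, we take $y_j:=y_J$ and $D_j:=\emptyset$. Finally, we set

$$\Pi_j:=\operatorname{Ker}A(y_j),\qquad T_j:=T\big(P(y_j),P(y_{j+1})\big).$$

**Staggered transport algorithm:** (3.4)

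1. Find the active levels at $x$ by rounding its components to multiples of $w$.
2. Linearize the constraints at $x$, at $y_1(x)$, and at $y_{j-1}(x)$, $y_j(x)$, $y_{j+1}(x)$ for each active level $j$.
3. Compute $Q_0$ and the $L_j$ for $j\in\mathcal I(x)$.
4. Return $Z(x)^-:=W(x)$, given by (3.1).

**Theorem 3.2.** *Let $\omega$ be open and convex, with $0\in\omega\subset B(0,R)$. Then algorithm (3.4) is a formula of size $3n+2$. For every admissible $c$, the basis it returns is of class $C^2$ with bounded derivatives, and its Lipschitz constant is at most $C_0\,n^2K^2(1+K^2R)$.*

**Proof.** For $0\le j\le J$, the point $(1-j/J)x$ is in $\omega$. So (2.3) and (3.3) give

$$\|y_j(x)-(1-j/J)x\|\le\sqrt n\,\delta+\epsilon=2\epsilon.$$

Consequently, $\|y_j-y_{j+1}\|\le4\epsilon+R/J\le1/(2K^2)$. The kernels along the segment joining these two points are therefore within distance $1/2$ of each other. Hence $T_j$ is well defined and preserves orientation.

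For $j\ge1$, the points $y_j$ and $y_{j+1}$ are locally constant on $U_j$, and so is the triple $(\Pi_j,\Pi_{j+1},T_j)$. By (2.3), each $y_j$ is $C_0J$-Lipschitz, so that $T_j$ is $C_0K^2J$-Lipschitz. By (2.1), the $T_j$ are of class $C^2$ with bounded derivatives. As $\sqrt n/w=16nK^2J$, Lemma 3.1 gives the regularity and the bound. Statement 2 involves at most $2+3n$ points, which do not depend on $c$. □

**Remark.** The algorithm uses no value of $c$, nor the fact that $A$ is a Jacobian. It applies to any matrix function with the same bounds.

## 4. A lower bound

On a small set, two linearizations are enough, since a reference basis can be projected. The next theorem shows what changes on a large set. The basis at $x$ must depend discontinuously on the data at some point not far from $x$. Such a point cannot move with $x$, and the regions served by these points have to overlap.

We shall say that $(n,m)$ is *obstructed* if no continuous function on the set of surjective $m\times n$ matrices gives an orthonormal basis of the kernel. This is the case whenever $q\notin\{1,3,7\}$. Indeed, on the matrices $\operatorname{diag}(v^T,I_{m-1})$ with $v\in S^q$, such a function would trivialize the tangent bundle of $S^q$, which is possible only for $q=1,3,7$ (Bott and Milnor (1958), Kervaire (1958)). If $(n,m)$ is not obstructed, the continuous function can be smoothed, and one linearization suffices.

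**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $(n,m)$ be obstructed and let $\kappa\ge1$. Suppose that $K\ge C_0\kappa$ and that $\omega$ contains a closed cube of side $5\kappa e^{n/\kappa}$. Then every formula that is $\Lambda$-regular for some finite $\Lambda$ has size at least $n+2$.*

For instance, one may take $K=C_0n$ with a cube of side $14n$, or an absolute $K$ with a cube of side $5e^n$.

**Proof.** Suppose that a $\Lambda$-regular formula has size at most $n+1$. For $x,y\in\omega$ and $r>0$, define

$$\sigma_r(x,y):=\sup\big\{\|Z_c(x)^--Z_{\tilde c}(x)^-\|:\ c,\tilde c\text{ admissible},\ c=\tilde c\text{ outside }B(y,r)\big\},$$

and $\sigma(x,y):=\inf_{r>0}\sigma_r(x,y)$. These functions are $2\Lambda$-Lipschitz in $x$. Since $S(x)$ is finite,

$$\sigma(x,y)>0\quad\Longrightarrow\quad y\in S(x).\tag{4.1}$$

Set $\bar\rho:=\kappa e^{n/\kappa}$. We claim that

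$$\text{for each }x\in\omega\text{ there is a }y\text{ with }\|y-x\|\le\bar\rho\text{ and }\sigma(x,y)>0.\tag{4.2}$$

Fix $x$ and let $\rho_k:=\kappa(1+1/\kappa)^k$. The set $S(x)$ has at most $n$ points other than $x$. So it misses one of the shells $\rho_k<\|z-x\|<\rho_{k+1}$, $0\le k\le n$. Write $\rho:=\rho_k\le\bar\rho$. The width of this shell is $\rho/\kappa\ge1$. Let $\theta(z)$ be a smooth function of $\|z-x\|$, equal to $1$ for $\|z-x\|\le\rho$ and to $0$ for $\|z-x\|\ge\rho_{k+1}$, with $\|\theta^{(i)}\|\le C_0(\kappa/\rho)^i$ for $1\le i\le3$.

Let $V$ be the set of $m\times n$ matrices with orthonormal rows, and fix $a_0\in V$. Each $a\in V$ can be written $a=a_0e^{X_a}$, with $X_a$ skew-symmetric and $\|X_a\|\le\pi$. Define

$$c_a(z):=a_0\,e^{\theta(z)X_a}(z-x).$$

The first three derivatives of $c_a$ are bounded by $C_0\kappa$. Its Jacobian is $a_0e^{\theta X_a}(I+G)$, where $G:=X_a(z-x)\nabla\theta(z)^T$. Since $\nabla\theta(z)$ is parallel to $z-x$ and $X_a$ is skew-symmetric, we have $G^2=0$. The Jacobian therefore has the right inverse $(I-G)e^{-\theta X_a}a_0^T$, of norm at most $C_0\kappa$. If the constant in the theorem is large enough, $c_a$ satisfies (2.1) with $K/2$. Then all sufficiently small $C^3$ perturbations of $c_a$ are admissible.

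Call a point $y\in S(x)$ *near* if $\|y-x\|\le\rho$. At a near point, the value and the Jacobian of $c_a$ are $a(y-x)$ and $a$. At the other points of $S(x)$, they do not depend on $a$.

Suppose that $\sigma(x,y)=0$ at all the near points, and let $\epsilon>0$. Choose $r$ so small that the balls $B(y,r)$, $y\in S(x)$, are disjoint and that $\sigma_r(x,y)\le\epsilon$ at the near points. Let $\psi_y$ be smooth, supported in $B(y,r)$ and equal to $1$ around $y$. For $\tilde a\in V$, add to $c_a$ the functions

$$z\mapsto\psi_y(z)\,(\tilde a-a)(z-x),$$

one near point at a time. If $\tilde a$ is close enough to $a$, all the functions obtained are admissible. Each addition changes the basis at $x$ by at most $\epsilon$, and the last function has the same data on $S(x)$ as $c_{\tilde a}$. Hence

$$\|Z_{c_{\tilde a}}(x)^--Z_{c_a}(x)^-\|\le(n+1)\,\epsilon.$$

So $a\mapsto Z_{c_a}(x)^-$ is a continuous basis of $\operatorname{Ker}a$ on $V$. Composing it with $A\mapsto(AA^T)^{-1/2}A$ contradicts the fact that $(n,m)$ is obstructed. This proves (4.2).

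By (4.2), the open sets

$$O_y:=\{x\in\omega:\ \sigma(x,y)>0,\ \|x-y\|<2\bar\rho\}$$

cover the cube of side $5\bar\rho$, and none of them meets two opposite faces. Extract a finite subcover. Lebesgue's covering theorem states that a finite open cover of an $n$-dimensional cube, no member of which meets two opposite faces, has $n+1$ members with a common point (see Hurewicz and Wallman (1941), Chapter IV).

Thus $O_{y_0}\cap\dots\cap O_{y_n}$ is nonempty for some distinct points $y_0,\dots,y_n$. Being open, it contains a point $x$ different from all of them. By (4.1), $S(x)$ contains the $n+2$ points $x,y_0,\dots,y_n$, a contradiction. □

## 5. Bounds that do not depend on the size of the set

The Lipschitz constant in Theorem 3.2 grows with $R$ because about $R$ grids have to be staggered within one step $\delta$. If the step could double at each level, a fixed spacing $w$ would do. For this, we need a substitute for $\operatorname{Ker}A(x)$ at each scale $\rho$ that varies only at the rate $1/\rho$. We shall extract it from the *values* of $c$.

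In this section, until Proposition 5.3, we suppose that either $\omega=\mathbb R^n$, in which case we set $r:=\infty$ and $E:=1$, or

$$B(0,r)\subset\omega\subset B(0,Er),\qquad r\ge1.\tag{5.1}$$

Constants $C$ and the word "bounded" refer to bounds that depend only on $n$, $K$ and $E$. A quantity has *bounded cost* if it is determined by $c$ and $A$ at a bounded number of points chosen independently of $c$.

The first step is a nonlinear version of the transversal displacement $A(x)^+\xi$.

**Lemma 5.1.** *There is a constant $\eta>0$, depending only on $n$ and $K$, such that to each admissible $c$ one can associate a $C^1$ map $h$ on*

$$\Omega:=\{(x,\xi)\in\omega\times\mathbb R^m:\ 0<\|\xi\|<2\eta\operatorname{dist}(x,\mathbb R^n\setminus\omega)\}$$

*that satisfies $x+h(x,\xi)\in\omega$, $\|h(x,\xi)\|\le C\|\xi\|$, $\|h'\|\le C$ and*

$$\|c(x+h(x,\xi))-c(x)-\xi\|\le\|\xi\|/4.\tag{5.2}$$

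*For given $x$ and $\tau$, the restriction of $h(x,\cdot)$ to the sphere $\|\xi\|=\tau$ has bounded cost.*

**Proof.** Take a Whitney covering of $\mathbb R^n\times(\mathbb R^m\setminus\{0\})$ by balls $B_i$ of center $(x_i,\xi_i)$ and radius $\rho_i/4$, where $\rho_i:=\|\xi_i\|$. The centers of a maximal disjoint family of balls of radius $\rho_i/20$ will do. By a comparison of volumes, the doubled balls $2B_i$ split into $\nu$ families of pairwise disjoint balls, with $\nu$ depending only on $n$. On $2B_i$, we have $\rho_i/2\le\|\xi\|\le3\rho_i/2$. Let $\chi_i$ be smooth, with values in $[0,1]$, supported in $2B_i$, equal to $1$ on $B_i$, and such that $\|\chi_i'\|\le C/\rho_i$. Set

$$M:=3\nu K,\qquad s_i:=M\rho_i,\qquad\delta:=\frac1{32\nu M},\qquad2\eta:=\frac1{1+6M}.$$

We keep only the indices for which $2B_i$ meets $\Omega$. For these, $B(x_i,3s_i)\subset\omega$.

*Local models.* Let $\mathcal F$ be the set of $C^3$ submersions $u:B(0,3)\to\mathbb R^m$ with $u(0)=0$, $\|u'\|\le K$ and $\|(u')^+\|\le K$. It is precompact for uniform convergence on $\bar B(0,2)$. Fix a finite $\delta/3$-dense subset $\mathcal F_0\subset\mathcal F$. The values of any $u\in\mathcal F$ on a fixed finite $\delta/(6K)$-dense subset of $\bar B(0,2)$ suffice to select a member of $\mathcal F_0$ within $\delta$ of $u$.

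Apply this to $u(z):=(c(x_i+s_iz)-c(x_i))/s_i$ and scale back. We obtain, at bounded cost, a model $c_i$ such that

$$\|c_i-c\|\le\delta s_i\quad\text{on }\bar B(x_i,2s_i).$$

For $\|y-x_i\|\le s_i$ and $\|\zeta\|\le s_i/K$, let $\Phi_i(y,\zeta)$ be the value at time $1$ of the solution of $\dot z=c_i'(z)^+\zeta$, $z(0)=y$. This solution stays in $\bar B(x_i,2s_i)$, and

$$c_i(\Phi_i(y,\zeta))=c_i(y)+\zeta,\qquad\|\Phi_i(y,\zeta)-y\|\le K\|\zeta\|,\qquad\|\Phi_i'\|\le C.$$

The last bound holds because it is invariant under scaling and $\mathcal F_0$ is finite.

*Successive corrections.* Start with $h_0:=0$, and let $1\le k\le\nu$. On $\Omega\cap2B_i$, for $i$ in the $k$-th family, define $h_k$ by

$$x+h_k:=\Phi_i\big(x+h_{k-1},\ \chi_i\,[\,c_i(x)+\xi-c_i(x+h_{k-1})\,]\big).\tag{5.3}$$

Elsewhere, set $h_k:=h_{k-1}$. The step (5.3) multiplies the residual of the model by $1-\chi_i$. This residual differs by at most $2\delta s_i$ from the true residual $e_k:=c(x)+\xi-c(x+h_k)$. As $s_i\le2M\|\xi\|$, we get

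$$\|e_k\|\le(1-\chi_i)\|e_{k-1}\|+\|\xi\|/(4\nu).\tag{5.4}$$

By induction, $\|e_k\|\le5\|\xi\|/4$, the bracket in (5.3) has norm at most $2\|\xi\|$, and $\|h_k\|\le2kK\|\xi\|$. These bounds keep the arguments of $\Phi_i$ in its domain, since

$$\|x+h_{k-1}-x_i\|\le\rho_i/2+3(\nu-1)K\rho_i\le s_i,\qquad2\|\xi\|\le3\rho_i\le s_i/K.$$

Differentiating (5.3) gives $\|h_k'\|\le C(1+\|h_{k-1}'\|)$. Each point of $\Omega$ has $\chi_i=1$ at some stage, so (5.4) gives (5.2) for $h:=h_\nu$. Finally, $h(x,\xi)$ depends only on the models $c_i$ with $(x,\xi)\in2B_i$, and a bounded number of the balls $2B_i$ meet $\{x\}\times\{\|\xi\|=\tau\}$. □

To recover a plane from $h$, we need a fact from topology. Let $\mathcal O$ be the space of continuous odd maps $S^{m-1}\to\mathbb R^n\setminus\{0\}$, with the uniform norm. Let $\mathcal L\subset\mathcal O$ be the set of injective linear maps. For $u\in\mathcal L$, we denote by $u^\perp$ the oriented orthogonal complement of the range of $u$.

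Haefliger and Hirsch (1962) have proved that $\pi_i(\mathcal O,\mathcal L)=0$ for $i\le2q-1$. They state this for orthonormal frames and for odd maps between spheres, which is equivalent by normalization. We deduce the following property.

**(5.5)** *Suppose that $n\ge2m+2$ or $q=2$. Let $\Delta$ be a finite simplicial complex of dimension at most $n+1$, let $\Delta_0$ be a subcomplex, and let $\iota:(\Delta,\Delta_0)\to(\mathcal O,\mathcal L)$ be continuous. Then $\iota^\perp$, defined on $\Delta_0$, extends to a continuous map from $\Delta$ into the oriented $q$-planes of some $\mathbb R^d\supset\mathbb R^n$.*

Indeed, if $n\ge2m+2$, then $n+1\le2q-1$. So $\iota$ can be deformed into $\mathcal L$ without being changed on $\Delta_0$.

If $q=2$, the oriented planes of $\mathbb R^\infty$ form a $K(\mathbb Z,2)$. It is then enough to show that the Euler class of the bundle $u^\perp$ over $\mathcal L$ extends to $\mathcal O$. Pull back the generator of $H^{n-1}(\mathbb R^n\setminus\{0\};\mathbb Z)$ by the evaluation map on $\mathcal O\times S^{m-1}$, and take the slant product with $[S^{m-1}]$. This gives a class in $H^2(\mathcal O;\mathbb Z)$. The space $\mathcal L$ is simply connected, and $\pi_2(\mathcal L)\simeq\mathbb Z$ is generated by the family $\operatorname{diag}(v,I_{m-1})$, $v\in S^2$. On this family, the evaluation map has degree $\pm2$ and the Euler number is $\pm2$. The two classes therefore agree on $\mathcal L$, up to sign.

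**Theorem 5.2.** *Suppose that $n\ge2m+2$ or $n-m\le2$, and that $\omega$ is $\mathbb R^n$ or an open convex set satisfying (5.1). Then there is a formula of size $N$ that gives, for every admissible $c$, a $C^2$ basis whose first and second derivatives are bounded by $\Lambda$. The numbers $N$ and $\Lambda$ depend only on $n$, $K$ and $E$.*

**Proof.** If $q=1$, the normalized vector of cofactors of $A(x)$ answers the question. So we suppose that $q\ge2$. Let $\epsilon<1/(6K)$ be a small positive constant, to be fixed in Step 3, and let $p:=p_\epsilon$.

*Step 1: an odd map at each scale.* For $x\in\mathbb R^n$ and $\rho>0$, set

$$b:=\max(0,1-\rho/r)\,p(x),\qquad\tau:=\eta\min(\rho,r).$$

By convexity, $B(b,\min(\rho,r))\subset\omega$. We may therefore define an odd map by

$$\Psi(x,\rho)(\xi):=\frac{h(b,\tau\xi)-h(b,-\tau\xi)}{2\tau},\qquad\xi\in S^{m-1}.$$

By (5.2), the values of $c$ at the two points $b+h(b,\pm\tau\xi)$ differ by $2\tau\xi$, up to an error of norm at most $\tau/2$. As $c$ is $K$-Lipschitz, we get $\|\Psi(x,\rho)(\xi)\|\ge3/(4K)$.

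By Lemma 5.1, $\Psi(x,\rho)$ has bounded cost, bounded values and a bounded Lipschitz constant in $\xi$. The map $\Psi$ is locally $C/\rho$-Lipschitz in $(x,\rho)$ for $\rho\le r$, and it is constant for $\rho\ge r$. Taylor's formula also gives a constant $\rho_0\in\,]0,1]$ such that

$$\|A(p(x))\,\Psi(x,\rho_0)(\xi)-\xi\|\le\tfrac14+C\rho_0\le\tfrac12.\tag{5.6}$$

*Step 2: staggering the scales.* Take $w:=1$ and $D_j:=2^{j-1}+2^j\mathbb Z$ for $j\ge1$. These sets are pairwise disjoint. Let $\phi_j$ be their staircases, let $\phi_0$ be the identity, and define $\phi_t$ for real $t\ge0$ by linear interpolation. Set

$$F(x,t):=\begin{cases}\Psi(\phi_t(x),2^t\rho_0)&\text{if }t\ge0,\\ -t\,A(p(x))^++(1+t)\,\Psi(x,\rho_0)&\text{if }-1\le t\le0.\end{cases}$$

By (2.3), the derivatives of $\phi_t(x)$ in $x$ and in $t$ are at most $C2^t$. Hence $F$ is $C$-Lipschitz. For $j\ge1$ and $t\in[j,j+1]$, it is locally independent of $x$ where $\min(d_j,d_{j+1})>1/8$.

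By Step 1 and (5.6), we have $\|F(x,t)(\xi)\|\ge1/(2K)$. By Ascoli's theorem, $F$ takes its values in a compact set $\mathcal K\subset\mathcal O$ of maps with this lower bound, which depends only on $n$, $m$, $K$ and $E$.

*Step 3: from odd maps to planes.* Fix a finite $\epsilon$-dense subset of $\mathcal K$ whose linear members are $\epsilon$-dense in $\mathcal K\cap\mathcal L$. Let $\Delta$ be the simplicial complex formed of its subsets that have at most $n+2$ elements and diameter at most $3\epsilon$. Let $\Delta_0$ be the subcomplex of simplices whose vertices are all linear.

Since $3\epsilon<1/(2K)$, taking convex combinations defines a map $\iota:(\Delta,\Delta_0)\to(\mathcal O,\mathcal L)$. By (5.5) and uniform approximation, there is a Lipschitz map $\lambda$ from $\Delta$ into the oriented $q$-planes of $\mathbb R^d$ that is within $1/8$ of $\iota^\perp$ on $\Delta_0$. None of these objects depends on $c$ or on $r$.

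Cut $\mathbb R^n\times[-1,\infty[$ into the cubes of the lattice $k^{-1}\mathbb Z^{n+1}$. Here $k\ge8$ is a bounded integer, so large that $F$ varies by at most $\epsilon$ on each cube. Triangulate the cubes in the standard way, without new vertices. Label each vertex by a vertex of $\Delta$ within $\epsilon$ of the value of $F$ there. The label is taken to be a fixed function of this value, and to be linear when the value is linear.

The labels define a simplicial map into $\Delta$. Let $\Pi(x,t)$ be its composition with $\lambda$. It has three properties.

- It is $C$-Lipschitz, and each of its values has bounded cost.
- For $j\ge1$ and $t\in[j,j+1]$, it is locally independent of $x$ on $U_j$. Indeed, on the cubes concerned, the labels depend only on the last coordinate.
- For $x\in\omega$, the plane $\Pi(x,-1)$ is within $1/4$ of $\operatorname{Ker}A(x)$, if $\epsilon$ is small enough in terms of $K$. Indeed, the labels involved are linear and within $2\epsilon$ of $A(p(x))^+$, and $\|p(x)-x\|\le\epsilon$.

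*Step 4: the basis.* Set $\Pi_0:=\Pi(\cdot,-1)$, and $\Pi_j:=\Pi(\cdot,j)$ for $j\ge1$. Let $T_j$ be the product of the transports (2.2) along a fixed and sufficiently fine subdivision of $[j,j+1]$, or of $[-1,1]$ if $j=0$. The $T_j$ are $C$-Lipschitz and have bounded cost. Lemma 3.1, applied on $\mathbb R^n$, gives a $C$-Lipschitz orthonormal basis $W$ of $\Pi_0$, whose values have bounded cost.

Interpolate the values of $W$ on a fine lattice by a smooth translation-invariant partition of unity. This gives, still at bounded cost, a smooth matrix function $\tilde W$ with bounded derivatives and $\|\tilde W-W\|\le1/4$. Set $Y:=P\tilde W$, where $P(x)$ now projects $\mathbb R^d$ onto $\operatorname{Ker}A(x)$. Then $\|Y-W\|\le1/2$ on $\omega$, and $Z^-:=Y(Y^TY)^{-1/2}$ has all the required properties. □

The dependence on $E$ cannot be removed. The proof compares the volume of a cube with the area of its boundary, an argument familiar in the study of bounded vector fields (see Weinberger (2009)).

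**Proposition 5.3.** *Suppose that $q\notin\{1,3,7\}$. There is a constant $C$, depending only on $n$, with the following property. If $K\ge C$, $R\ge2$ and $\omega=\,]-R,R[^q\,\times\,]-1,1[^m$, then every $\Lambda$-regular formula of size $N$ satisfies*

$$N\,(1+\Lambda)^{q-1}\ge R/C.$$

**Proof.** Write $x=(u,z,v)\in\mathbb R^q\times\mathbb R\times\mathbb R^{m-1}$, and let $c^0(x):=(u_{(1)},v)$. We first modify $c^0$ above one open unit cell of $\mathbb R^q$.

Let $\alpha(u)$ be smooth, equal to $u_{(1)}$ outside a compact subset of the cell, and equal to $\|u-u_*\|^2$ near its center $u_*$. Let $\beta$ be smooth and supported in the cell, with $\beta(u_*)=1$ and $\beta=-1$ at the other critical points of $\alpha$. The vector $(\nabla\alpha,\beta)$ never vanishes. So, for a small fixed $\epsilon>0$,

$$c(x):=(\alpha(u)+\epsilon z\beta(u),\,v)$$

is admissible when $K\ge C$. At $(u,0,0)$, its null space is the tangent space to $S^q$ at the normalized vector $\gamma(u)$ of $(\nabla\alpha(u),\epsilon\beta(u))$. The map $\gamma$ is constant outside the cell. It has degree $\pm1$, because $(0,1)$ is a regular value with the single preimage $u_*$.

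Let $k$ be an integer in $[R/2,R[$, and let $\Gamma$ be the boundary of $[0,k]^q\times\{0\}$. Choose a $1/(4+4\Lambda)$-dense subset of $\Gamma$ with at most $C(k(1+\Lambda))^{q-1}$ points. If the inequality of the proposition fails, the sets $S(x)$ of these points contain fewer than $k^q$ points altogether. Some open unit cell of $[0,k]^q$ then contains none of their $u$-components, and we make the modification above that cell.

The bases $Z_c^-$ and $Z_{c^0}^-$ agree on the dense subset. On $\Gamma$, they are therefore within $1/2$ of each other, and they span the same fixed plane. Hence they are homotopic there as bases of this plane. The second one is homotopic to a constant, since it extends over the cube as a basis of that plane.

So $Z_c^-$ can be deformed near $\Gamma$ until it is constant on $\Gamma$. It then trivializes $\gamma^*TS^q$ over the sphere obtained by collapsing $\Gamma$ to a point. As $\gamma$ has degree $\pm1$, the bundle $TS^q$ is trivial, a contradiction. □

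In particular, for $q=2$ and a bounded number of points, the linear growth in $R$ of the constant in Theorem 3.2 is optimal.

## 6. Conclusion

The smooth basis assumed in the theory of reduced secant methods can be supplied by a routine that has no memory and linearizes the constraints at $3n+2$ points. This holds on any bounded convex set on which the bounds (2.1) are known. In the obstructed dimensions, when the set and $K$ are large enough, this number is optimal within a factor of three among formulas that guarantee a Lipschitz constant. The cost of a smooth basis is thus of the same order as that of approximating the second derivatives of $c$ by differences of Jacobians.

Several questions remain. We have not determined the exact number between $n+2$ and $3n+2$, and Theorem 4.1 does not cover routines that choose their points adaptively. The constants of Theorem 5.2 come from compactness arguments, so that this theorem, unlike Theorem 3.2, does not give a practical algorithm. We do not know whether it holds when $3\le n-m\le m+1$.

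## References

R. Bott, J. Milnor (1958). On the parallelizability of the spheres. Bulletin of the American Mathematical Society 64, 87-89.

R.H. Byrd, R.B. Schnabel (1986). Continuity of the null space basis and constrained optimization. Mathematical Programming 35, 32-41.

G.R. Chambers, D. Dotterrer, F. Manin, S. Weinberger (2018). Quantitative null-cobordism. Journal of the American Mathematical Society 31, 1165-1203.

T.F. Coleman, D.C. Sorensen (1984). A note on the computation of an orthonormal basis for the null space of a matrix. Mathematical Programming 29, 234-242.

J.Ch. Gilbert (1987, 1991). Maintaining the positive definiteness of the matrices in reduced secant methods for equality constrained optimization. IIASA Working Paper WP-87-123; Mathematical Programming 50, 1-28.

P.E. Gill, W. Murray, M.A. Saunders, G.W. Stewart, M.H. Wright (1985). Properties of a representation of a basis for the null space. Mathematical Programming 33, 172-186.

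A. Haefliger, M.W. Hirsch (1962). Immersions in the stable range. Annals of Mathematics 75, 231-241.

W. Hurewicz, H. Wallman (1941). *Dimension Theory.* Princeton University Press.

T. Kato (1966). *Perturbation Theory for Linear Operators.* Springer.

M. Kervaire (1958). Non-parallelizability of the $n$-sphere for $n>7$. Proceedings of the National Academy of Sciences USA 44, 280-283.

A.N. Kolmogorov (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. Doklady Akademii Nauk SSSR 114, 953-956.

F. Manin (2019). Plato's cave and differential forms. Geometry & Topology 23, 3141-3202.

W.C. Rheinboldt (1988). On the computation of multi-dimensional solution manifolds of parametrized equations. Numerische Mathematik 53, 165-181.

S. Weinberger (2009). Fixed point theories on noncompact manifolds. Journal of Fixed Point Theory and Applications 6, 15-25.
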